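# Brenner: Nearly Tight Communication Bounds for Betweenness Centrality Approximation and Disjointness Estimation

Claude

*Autonomous unpublished manuscript*

*"Alle Wege führen nach Rom"* — proverb

We present Brenner, a framework for lower bounds on the cost of approximating Betweenness Centrality (BC) that depend neither on the choice of estimator nor on complexity conjectures. Suppose that two parties hold the edges of a graph and share $d=\omega(\log(1/\varepsilon))$ vertices. We prove that estimating the BC of one vertex with additive error $\varepsilon$ requires $d\,\varepsilon^{-1+o(1)}$ bits of communication, even on undirected unweighted graphs of diameter at most five. A known debiasing technique matches this exponent for all vertices at once. For graphs with $n\ge1/\varepsilon$ vertices, we obtain the optimal exponent of $\varepsilon$ for streaming and for message-passing algorithms at bounded diameter.

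The core of the proof answers, up to a factor $\varepsilon^{-o(1)}$, a question of Gopalan, Meka, Raghavendra, Singhal, and Wigderson: how much communication is needed to estimate the probability that two independent random subsets of $[d]$ are disjoint? For that problem, both of our qualifications are necessary. The exponent drops below one when $d=O(\log(1/\varepsilon))$, and a protocol based on triangle removal uses $o(d/\varepsilon)$ bits when $d=\omega(1/\varepsilon)$. We also show that the closeness of all vertices costs $d\,\varepsilon^{-2+o(1)}$ bits, and we give obstacles to deterministic BC approximation.

CCS Concepts: • **Theory of computation → Communication complexity**; **Shortest paths**; **Sketching and sampling**.

Additional Key Words and Phrases: Distributed estimation, Graph streams, Information complexity, Ruzsa–Szemerédi graphs

## 1 INTRODUCTION

The Betweenness Centrality (BC) of a vertex is the probability that it lies inside a random shortest path between two random vertices. The standard exact algorithm runs one shortest-path search per vertex [8], so on large graphs the scores are estimated by sampling.

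Cousins, Wohlgemuth, and Riondato [12] observed that the available estimators are hard to compare, because they sample different objects at different costs. Their framework, Bavarian, analyzes three estimators with the same tool and asks which gives the most accuracy for the work done. In the worst case, each needs on the order of $\varepsilon^{-2}$ searches for error $\varepsilon$.

Behind this comparison lies a broader question: *how much accuracy can any method obtain for a given cost?* A lower bound on the number of samples does not answer it. An algorithm may adapt its searches, propagate signed combinations of sources, sketch the adjacency lists, or learn its messages, as a graph neural network does.

We measure a cost that all these methods pay: the number of bits that cross a separator of the graph. One search sends $O(d\log n)$ bits across a separator of $d$ vertices. We show that, in the worst case, every algorithm must send as much as $\varepsilon^{-1+o(1)}$ searches do, up to the logarithmic factor.

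**Contributions.** Asymptotic statements refer to $\varepsilon\to0$.

- We determine the communication cost of *disjointness estimation* over a universe of size $d=\omega(\log(1/\varepsilon))$ to be $d\,\varepsilon^{-1+o(1)}$ (Thm. 4.1). Gopalan et al. [19, Sect. 1.4] list this as their first open problem. They record lower bounds $\Omega(\varepsilon^{-2/3})$ and $\Omega(d/\sqrt\varepsilon)$, and the upper bound $O(d/\varepsilon)$.
- The natural guess $\Theta(d/\varepsilon)$ is nevertheless false. We give a protocol of cost $o(d/\varepsilon)$ for $d=\omega(1/\varepsilon)$ (Thm. 4.5), and one with a smaller exponent for $d=O(\log(1/\varepsilon))$ (Thm. 4.6).
- We transfer the lower bound to BC (Thm. 5.2). For $n\ge1/\varepsilon$, every streaming algorithm needs passes times memory at least $n\,\varepsilon^{-1+o(1)}$. Every message-passing algorithm needs rounds times bandwidth at least $\varepsilon^{-1+o(1)}$, even with $O(n\log^2(1/\varepsilon))$ edges (Coroll. 5.3).
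- The exponent for the closeness of all vertices is two (Thm. 5.5), so in this cost model BC has quadratically better dependence on $1/\varepsilon$. Deterministic streaming algorithms for BC need passes times memory $\Omega(n^2)$ already for a small constant error (Thm. 5.6).

We do not prove an unconditional lower bound on sequential running time. Some proofs are deferred to App. A.1.

## 2 RELATED WORK

BC estimators that sample sources, paths, and pairs are due, respectively, to Brandes and Pich [9], Riondato and Kornaropoulos [22], and Riondato and Upfal [23]. Bavarian [12] and SILVAN [21] sharpen their guarantees with Monte-Carlo Rademacher averages. Conditional time lower bounds concern exact or multiplicative computation [2], and linear-round distributed algorithms are nearly optimal for exact BC [20]. These lower bounds rest on detecting a single exceptional pair of vertices. Ours rest on the fluctuations of a sum over many pairs.

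The closest work is by Gopalan et al. [19], who study the estimation of $\mathbb E f(x,y)$ when each party knows the distribution of one argument. They introduce the debiasing protocol that we recall in Sect. 3.3. They prove it optimal for functions that are hard under a product distribution in the sense of discrepancy, and they give spectral lower bounds for general functions. Disjointness is much easier under product distributions than in the worst case [3], and their methods leave a polynomial gap for it. The bound $\Omega(d/\sqrt\varepsilon)$ comes from Van Gucht et al. [27].

Our proofs combine several known ideas. Lemma 4.2 is a mean-square form of the anti-concentration arguments for Gap-Hamming [11, 25]. Lemma 4.3 is a variant of a theorem of Woodruff and Zhang [29], which we prove with the method of Bar-Yossef et al. [4]. The encoding of a matrix in Sect. 4.2 follows Frischknecht et al. [17], and the packing in Sect. 4.3 is that of Ruzsa and Szemerédi [24]. The graph in Sect. 5 is a variant of standard reductions to BC [2].

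## 3 PRELIMINARIES

Logarithms are in base two, except that information is measured in nats. Throughout, $\varepsilon$ is below a sufficiently small absolute constant, $C$ denotes an absolute constant that may change between statements, and

$$\lambda\doteq\log\frac1\varepsilon,\qquad \kappa\doteq\min\Big\{\log\frac d\lambda,\ \sqrt\lambda\Big\}.$$

Thus $\kappa\to\infty$ when $d=\omega(\lambda)$. Since $\varepsilon^{-1/\kappa}\ge2^{\sqrt\lambda}$, constants and powers of $\lambda$ can be absorbed into $\varepsilon^{-O(1/\kappa)}$.

### 3.1 Betweenness Centrality

Let $G=(V,E)$ have $n$ vertices. Let $\sigma_{st}$ be the number of Shortest Paths (SPs) from $s$ to $t$, and $\sigma_{st}(w)$ the number with $w$ as an internal vertex. Set $f_w(s,t)\doteq\sigma_{st}(w)/\sigma_{st}$, or zero if $s=t$ or there is no path. Then

$$\mathsf b(w)\doteq\frac1{n(n-1)}\sum_{s,t}f_w(s,t).$$

### 3.2 Communication

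A *protocol* between Alice and Bob may use public coins and any number of rounds. Its *cost* is the maximum number of bits exchanged. Unless stated otherwise, its output is a function of the transcript and the coins, and must be correct with probability at least $2/3$ on every input.

A *split* of $G$ is a public partition $V=V_A\cup Z\cup V_B$, with each edge given to one party. Alice's edges lie inside $V_A\cup Z$, and Bob's inside $V_B\cup Z$. We call $Z$ the *separator*.

In *disjointness estimation*, Alice and Bob hold distributions $\mu$ and $\nu$ on subsets of $[d]$. They must estimate, within $\varepsilon$,

$$\mathsf{dj}(\mu,\nu)\doteq\Pr_{x\sim\mu,\;y\sim\nu}(x\cap y=\emptyset).$$

We write $\mathsf C(d,\varepsilon)$ for the minimum cost. In an *$N$-list instance*, each distribution is uniform on a list of $N$ nonempty sets.

### 3.3 Debiasing

For signed measures $\mu,\nu$ and a function $f$, write $\mu\nu f\doteq\sum_{x,y}\mu(x)\nu(y)f(x,y)$.

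**Lemma 3.1** (see [19, Sect. 2.1]). *Let $\mu_a$ and $\nu_b$ be the empirical distributions of independent samples of sizes $a$ and $b$ from $\mu$ and $\nu$. Then*

$$\mathbb E\big[\big((\mu-\mu_a)(\nu-\nu_b)f\big)^2\big]\le\frac{\mu\nu(f^2)}{ab}.$$

*Proof.* The quantity being squared is the average, over the $ab$ sampled pairs, of $f$ with its row and column means removed. These terms are centered and pairwise uncorrelated, and each has second moment at most $\mu\nu(f^2)$. □

In particular, the estimator

$$(\mu_a\nu+\mu\nu_a-\mu_a\nu_a)f\tag{1}$$

has root-mean-square error at most $\sqrt{\mu\nu(f^2)}/a$. The parties can evaluate it after exchanging their samples, so $\mathsf C(d,\varepsilon)=O(d/\varepsilon)$.

## 4 THE COST OF ESTIMATING DISJOINTNESS

**Theorem 4.1.** *For every $d\ge8\lambda$ there is an $N\le1/\varepsilon$ such that disjointness estimation, even restricted to $N$-list instances, costs at least*

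$$d\,\varepsilon^{-1+C/\kappa}.$$

For $d\ge\lambda2^{\sqrt\lambda}$, this is within a factor $2^{O(\sqrt\lambda)}$ of $d/\varepsilon$.

### 4.1 The Variance Left by a Transcript

The next two lemmas are proved in App. A.1.

**Lemma 4.2.** *Let $X,Y$ be independent and uniform in $\{0,1\}^K$, and conditionally independent given a finite random variable $\Theta$. Let $B$ be a $K\times K$ matrix whose singular values are all at least $\beta$. For every function $g$,*

$$\mathbb E\big[(X^\top BY-g(\Theta))^2\big]\ge\frac{\beta^2}{256}\big(K-70\,I(X,Y;\Theta)\big).$$

**Lemma 4.3.** *For all $K,L\ge1$, there is a distribution on inputs $X,Y\in\{0,1\}^{K\times L}$ with the following property. Any deterministic protocol that estimates the number of rows in which $X$ and $Y$ share a one, with mean squared error at most $K/512$, costs $\Omega(KL)$.*

Consider a protocol for $N$-list instances. The median of $O(\lambda)$ runs, clipped to $[0,1]$, has mean squared error at most $2\varepsilon^2$. Under any input distribution, we can fix the coins without increasing this error. Hence, whenever

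$$\varepsilon N^2\le\beta\sqrt K/32,\tag{2}$$

we obtain a deterministic protocol that estimates the *number* of disjoint pairs with mean squared error at most $\beta^2K/512$. Its cost is $O(\lambda)$ times the original one.

### 4.2 Small Universes

Disjointness matrices are closed under tensor products, and the universe sizes only add up. A tiny universe can therefore carry a matrix whose least singular value is almost that of a Hadamard matrix.

**Lemma 4.4.** *Let $k\ge2$, $q=2^k-1$, $\ell\ge0$, and $M=q^\ell$. There are subsets $A_1,\dots,A_M$ and $A'_1,\dots,A'_M$ of a universe of size $q\ell$ such that all singular values of the matrix $D_{ab}\doteq\mathbb 1[A_a\cap A'_b=\emptyset]$ are at least $2^{-\ell}\sqrt M$.*

*Proof.* Index a $q\times q$ zero-one matrix $F$ by the nonzero vectors of $\mathbb F_2^k$, with entries $\langle u,v\rangle \bmod 2$. Each row has $2^{k-1}$ ones, and distinct rows share $2^{k-2}$ of them. So $FF^\top\succeq2^{k-2}I\succeq(q/4)I$.

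For $a,b\in[q]^\ell$, let $A_a=\{(i,a_i):i\in[\ell]\}$ and $A'_b=\{(i,u):F_{u,b_i}=0\}$. Then $D=F^{\otimes\ell}$. □

*Proof of Thm. 4.1 for $d\le1/\varepsilon$.* Set $k=\lfloor\kappa\rfloor-1$, so that $k\ge\max\{2,\kappa/2\}$ and $2^k\lambda\le d/2$. Let $q=2^k-1$ and $h=\lfloor d/32\rfloor$. Let $\ell\ge0$ be the largest integer with

$$h(2q)^\ell\le\frac1{32\varepsilon}.\tag{3}$$

Then $\ell\le\lambda/k$. Take the sets of Lemma 4.4 and $2h$ further elements $\alpha_i,\alpha'_i$, for $i\in[h]$. The universe has at most $d$ elements.

Alice and Bob receive independent uniform bit arrays $X,Y$ indexed by $[h]\times[h]\times[M]$. They form the lists

$$x_{i,a}=\{\alpha_i\}\cup\{\alpha'_j:X_{ija}=0\}\cup A_a,\qquad y_{j,b}=\{\alpha'_j\}\cup\{\alpha_i:Y_{ijb}=0\}\cup A'_b.$$

Here $N=hM$, and each array has $K=h^2M$ bits. The sets $x_{i,a}$ and $y_{j,b}$ are disjoint exactly when $X_{ija}D_{ab}Y_{ijb}=1$. The number of disjoint pairs is therefore $X^\top(I_{h^2}\otimes D)Y$.

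With $\beta=2^{-\ell}\sqrt M$, inequality (3) is (2). A deterministic transcript fixes a rectangle of inputs, so $X$ and $Y$ are independent given it. By Lemma 4.2, the transcript carries at least $K/140$ nats. The original protocol thus costs $\Omega(K/\lambda)$. By the maximality of $\ell$,

$$K=h\cdot hq^\ell\ge\frac h{64\,\varepsilon\,q\,2^\ell}\ge d\,\varepsilon^{-1+O(1/\kappa)}.\qquad\square$$

### 4.3 Large Universes

The construction above cannot hold more than about $\varepsilon^{-2}$ bits. To go further, we give each relevant pair of sets its own instance of disjointness. A progression-free set lets many instances use the same elements without interfering.

*Proof of Thm. 4.1 for $d>1/\varepsilon$.* By Behrend's theorem [5], there is $\theta=2^{-O(\sqrt\lambda)}\le1$ such that, for every $h\le1/\varepsilon$, some $\mathcal A\subseteq[h]$ of size at least $\theta h$ has no nontrivial three-term arithmetic progression. Take

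$$h=\Big\lfloor\frac{\sqrt\theta}{128\varepsilon}\Big\rfloor,\qquad N=2h,\qquad K=h|\mathcal A|,\qquad L=\Big\lfloor\frac dh\Big\rfloor-2\ge\frac d{2h}.$$

Index Alice's sets by $s\in\{1-h,\dots,h\}$ and Bob's by $t\in[2h]$. Call $(s,t)$ *active* if it equals $(v-a,v+a)$ for some $(v,a)\in[h]\times\mathcal A$. There are $K$ active pairs.

The universe consists of $[h]\times[L]$ and one element $\alpha_s$ for each $s$, so it has at most $d$ elements. Given inputs $X,Y$ from Lemma 4.3, with rows indexed by $[h]\times\mathcal A$, define

$$x_s=\{\alpha_s\}\cup\{(v,l):v-s\in\mathcal A,\ X_{(v,v-s),l}=1\},$$

$$y_t=\{\alpha_s:(s,t)\text{ is not active}\}\cup\{(v,l):t-v\in\mathcal A,\ Y_{(v,t-v),l}=1\}.$$

These sets are nonempty, because each $t$ is in at most $h$ active pairs. Inactive pairs always intersect.

Suppose that the sets of an active pair $(s,t)=(v-a,v+a)$ share $(v',l)$. Then $v'-s$ and $t-v'$ belong to $\mathcal A$ and sum to $2a$. Both must equal $a$, so $v'=v$. Hence the two sets intersect exactly when $X$ and $Y$ share a one in row $(v,a)$.

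The number of disjoint pairs is thus $K$ minus the count in Lemma 4.3. Condition (2) holds with $\beta=1$, since $4\varepsilon h^2\le h\sqrt\theta/32\le\sqrt K/32$. The original protocol costs

$$\Omega(KL/\lambda)=\Omega(\theta hd/\lambda)=\frac d\varepsilon\,2^{-O(\sqrt\lambda)}.\qquad\square$$

### 4.4 The Losses Are Necessary

One might expect the use of Behrend's set to be an artifact. But a superconstant loss does occur, and it comes from the same combinatorial problem: the structure of graphs with few triangles.

**Theorem 4.5.** *For every $\gamma>0$ there is a constant $C_\gamma$ such that*

$$\mathsf C(d,\varepsilon)\le\gamma\,d/\varepsilon+C_\gamma(d+\varepsilon^{-2}).$$

*In particular, $\mathsf C(d,\varepsilon)=o(d/\varepsilon)$ when $d=\omega(1/\varepsilon)$.*

Draw $x\sim\mu$, $y\sim\nu$, and a uniform $v\in[d]$ independently. A *labeling* $\phi$ maps Alice's sets, Bob's sets, and the elements of $[d]$, viewed as three separate domains, to the vertices of a triangle-free graph. Writing $\not\sim$ for non-adjacency, its *defect* is

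$$\Pr(v\in x,\ \phi(v)\not\sim\phi(x))+\Pr(v\in y,\ \phi(v)\not\sim\phi(y))+\Pr(x\cap y=\emptyset,\ \phi(x)\not\sim\phi(y)).$$

Lemma A.2 shows that, for every $\eta>0$, the parties can agree on a labeling with $O_\eta(1)$ labels and defect $O(\eta)$. This costs $O_\eta(d)$ bits and succeeds with probability $0.98$.

*Proof of Thm. 4.5.* Fix a small $\eta$ and such a labeling. Define the *residual* $x'=\{v\in x:\phi(v)\not\sim\phi(x)\}$, and define $y'$ likewise. Residuals have expected size $O(\eta d)$.

If $\phi(x)$ and $\phi(y)$ are adjacent, they have no common neighbor. Every element of $x\cap y$ then lies in $x'$ or $y'$. So the indicator of disjointness is $f_1+f_2$, where

$$f_1=\mathbb 1[\phi(x)\sim\phi(y)]\,\mathbb 1[x'\cap y=\emptyset]\,\mathbb 1[x\cap y'=\emptyset],\qquad f_2=\mathbb 1[\phi(x)\not\sim\phi(y),\ x\cap y=\emptyset].$$

Let $a=\lceil C\eta^{1/4}/\varepsilon\rceil$ and $b=\lceil C\eta^{-1/4}/\varepsilon\rceil$. Each party draws fresh samples of sizes $a$ and $b$, and sends the smaller one in full. Since $\mu\nu f_2=O(\eta)$, estimator (1) for $f_2$ has root-mean-square error $O(\varepsilon/C)$.

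For $f_1$, use the sparse-grid combination

$$(\mu_a\nu-\mu_a\nu_b)f_1+(\mu\nu_a-\mu_b\nu_a)f_1+\mu_b\nu_bf_1.$$

Subtracting it from $\mu\nu f_1$ leaves

$$(\mu-\mu_a)(\nu-\nu_b)f_1+(\mu-\mu_b)(\nu-\nu_a)f_1-(\mu-\mu_b)(\nu-\nu_b)f_1.$$

By Lemma 3.1, this has root mean square at most $3/\sqrt{ab}\le3\varepsilon/C$.

Bob can compute the first term of the combination, and Alice the second. For the third, they exchange the labels and residuals of their larger samples. Alice then sends the $b^2$ bits $\mathbb 1[x\cap y'=\emptyset]$, and Bob completes the computation.

By Markov's inequality, with probability $0.99$ the residuals form two $b\times d$ bit matrices of density $O(\eta)$; otherwise the parties abort. Such matrices can be encoded in $O(bd\sqrt\eta+1)$ bits. Real numbers are sent with $O(\lambda)$ bits. The total cost is

$$O(ad+bd\sqrt\eta+b^2)+O_\eta(b+d)=O(\eta^{1/4}d/\varepsilon)+O_\eta(d+\varepsilon^{-2}).$$

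For $C$ large, Chebyshev's inequality gives overall success probability at least $2/3$. Finally, choose $\eta$ in terms of $\gamma$. □

The condition $d=\omega(\lambda)$ is also needed (proof in App. A.1).

**Theorem 4.6.** *For every constant $c\ge1$ there is $c'>0$ such that $\mathsf C(d,\varepsilon)=O(\varepsilon^{-1+c'})$ whenever $d\le c\lambda$.*

## 5 THE BRENNER FRAMEWORK

We now turn an $N$-list instance over $[d]$ into an undirected unweighted graph with any prescribed number $n\ge10(N+d)$ of vertices.

1. Create a path $w_A,w,w_B$, and an edge $u_iu'_i$ for each $i\in[d]$.
2. Divide the remaining vertices as evenly as possible into $S$ and $T$. Join $w_A$ to all of $S$, and $w_B$ to all of $T$.
3. Let $r=\lfloor n/(4N)\rfloor$. Assign each set in Alice's list to $r$ vertices of $S$, and the full set $[d]$ to the other vertices of $S$. Do the same for Bob and $T$. Each side has at least one full set.
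4. Join $s\in S$ to $u_i$ when its set contains $i$. Join $t\in T$ to $u'_i$ when its set contains $i$.

The $d+1$ edges $u_iu'_i$ and $ww_B$ form a cut, and each party knows its own side. Their endpoints on Bob's side form a separator.

**Lemma 5.1.** *The graph has diameter at most five and $O(nd)$ edges, and*

$$n(n-1)\,\mathsf b(w)=2\big(r^2N^2\,\mathsf{dj}(\mu,\nu)+|S|+|T|+1\big).$$

*An estimate of $\mathsf b(w)$ within $\varepsilon$ therefore gives $\mathsf{dj}(\mu,\nu)$ within $32\varepsilon$.*

*Proof.* The vertices $w_A$, $s\in S$, and $u_i$ are at distance 1, 2, and 3 from $w$, and symmetrically on Bob's side. Two vertices on the same side have a route through $w_A$ or $w_B$ that is shorter than any route through $w$.

The vertex $u_i$ reaches $w_B$ in three steps through $u'_i$, whereas going through $w$ takes four. Hence no SP from $u_i$, or by symmetry from $u'_i$, passes through $w$. These routes also give the diameter bound.

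The pairs $(w_A,w_B)$, $(w_A,t)$, and $(s,w_B)$ have distance 2, 3, and 3 through $w$, and at least 5, 4, and 4 otherwise. This leaves the pairs $(s,t)\in S\times T$, whose route through $w$ has length four. The graph without $w$ is bipartite, and in it $s$ and $t$ have distance three if their sets intersect, and at least five otherwise.

Counting both orders of each pair gives the formula. The last claim follows from $rN\ge n/8$. □

### 5.1 Bits, Passes, and Rounds

**Theorem 5.2.** *Let $d\ge8\lambda$ and $n\ge\max\{20d,1/\varepsilon\}$. Estimating the BC of one given vertex within $\varepsilon$ costs at least $d\,\varepsilon^{-1+C/\kappa}$ bits. This holds on undirected unweighted $n$-vertex graphs of diameter at most five, split along a separator of $d+1$ vertices.*

*Proof.* Apply Thm. 4.1 with error $32\varepsilon$. Its lists have length $N\le n/32$, so Lemma 5.1 applies. The change of error only affects $C$. □

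A *streaming algorithm* scans the edges, in an order it does not control, using limited memory. In a *message-passing algorithm*, every vertex has unlimited local computation and exchanges bounded messages with its neighbors in synchronous rounds. Both may use public coins.

**Corollary 5.3.** *Let $n\ge1/\varepsilon$. Consider algorithms that estimate the BC of one given vertex within $\varepsilon$, with probability $2/3$, on undirected unweighted $n$-vertex graphs of diameter at most five.*

1. *A streaming algorithm with $p$ passes and $z$ bits of memory has $pz\ge(n/\varepsilon)\,2^{-O(\sqrt\lambda)}$.*
2. *A message-passing algorithm with $p$ rounds and $z$-bit messages has $pz\ge\varepsilon^{-1+O(1/\log\lambda)}$, even if the graph has $O(n\lambda^2)$ edges.*

*Proof.* For (1), take $d=\lfloor n/20\rfloor$ and stream Alice's edges first. Handing over the memory costs $2pz$ bits. For (2), take $d=\lceil\lambda^2\rceil$. Each party simulates its side of the cut, which costs $O(pzd)$ bits. In both cases, $O(\lambda)$ further bits announce the answer. Apply Thm. 5.2, with error $2\varepsilon$ to allow for rounding. □

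### 5.2 Matching Upper Bounds

The next result applies the debiasing of Gopalan et al. [19] to Brandes's recursion [8]. We include it to show that our exponents are optimal.

**Proposition 5.4.** *Let $\varepsilon\ge1/n$. With probability at least $2/3$, all BC scores can be estimated within $\varepsilon$ as follows.*

1. *With $O(d\varepsilon^{-1}\log^2n)$ bits across a separator of size $d\ge1$, each party learning the scores on its side. The graph may be directed and have positive integer weights of polynomial size.*
2. *On connected undirected unweighted graphs of diameter $\Delta$, with $O(\Delta\varepsilon^{-1}\log n)$ passes and $O(n\log^2n)$ bits of memory, or with as many rounds of $O(\log n)$-bit messages.*

*Proof.* Apply (1) to $f_w$, with $\mu,\nu$ uniform on $V$ and $a=\lceil12/\varepsilon\rceil$, and multiply by $n/(n-1)$. The error exceeds $\varepsilon/2$ with probability at most $1/9$. The median of $O(\log n)$ repetitions is then accurate for all $w$.

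Each repetition needs $O(a)$ vectors $\delta(w)=\sum_tc(t)f_w(s,t)$, in $G$ or its reverse, for a source $s$ and public weights $c\ge0$. For reachable $w\ne s$,

$$\delta(w)=\sigma_{sw}\sum_{v}\frac{c(v)+\delta(v)}{\sigma_{sv}},$$

where $v$ ranges over the successors of $w$ in the SP DAG of $s$. Neither this recursion nor that for $\sigma$ subtracts, so $O(\log n)$-bit floating-point numbers give negligible error.

For part 2, each level of the DAG takes one pass or round in each direction. For part 1, run Dijkstra's algorithm on the separator. At each step, each party announces the closest unsettled separator vertex that it can reach with its own edges from the source or a settled vertex. The parties then compute $\sigma$ in increasing order of distance and $\delta$ in decreasing order, exchanging partial sums at separator vertices. Each vector costs $O(d\log n)$ bits. □

### 5.3 Extensions

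*Closeness.* Cousins et al. [12, Sect. 5.3] ask which other centralities can be approximated in a similar way. Closeness is the inverse of the mean distance from a vertex. At bounded diameter, $O(\varepsilon^{-2}\log n)$ searches estimate all mean distances within $\varepsilon$ [15]. A reconstruction argument in the style of Dinur and Nissim [14] shows that this exponent is optimal for communication.

**Theorem 5.5.** *Let $d\ge8\lambda$. Any protocol after which Alice knows the mean distances of all her vertices within $\varepsilon$, with probability $2/3$, costs at least $d\,\varepsilon^{-2+C/\kappa}$. This holds on undirected unweighted graphs with $O(d/\varepsilon^2)$ vertices, diameter at most five, and a separator of size $d+1$.*

*Proof.* Take $k,q$ as in Sect. 4.2, $h=\lfloor d/2\rfloor$, and the largest $\ell$ with $(4q)^\ell\le(80\varepsilon)^{-2}$. Then $\ell\ge1$, $q\ell\le d/2$, and $M=q^\ell\ge\varepsilon^{-2+O(1/\kappa)}$.

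Alice has the fixed sets $\{\alpha_i\}\cup A_a$, for $(i,a)\in[h]\times[M]$. Bob has a uniform $Y\in\{0,1\}^{h\times M}$, and lists $h$ copies of each set $\{\alpha_i:Y_{ib}=0\}\cup A'_b$. Build the graph with $N=hM$ and $n=10(N+d)$.

A vertex $s\in S$ is at distance 1 or 3 from $u_j$, and 2 or 4 from $u'_j$, according to its own set. Its only unknown distances are those to $T$, which equal 4 for disjoint sets and 3 otherwise. Writing $Y_i$ for row $i$, Alice thus learns every entry of $DY_i$ within $8\varepsilon M$.

Inverting $D$ gives $Y_i$ with Euclidean error at most $8\varepsilon M2^\ell\le\sqrt M/10$. Rounding recovers at least 96% of Bob's $hM$ bits. A Hamming ball of radius $0.04hM$ contains a $2^{-\Omega(hM)}$ fraction of his inputs, so the cost is $\Omega(hM)$. □

*Determinism.* The estimators in Sect. 2 are all randomized. Our graph gives two obstacles to removing the randomness. The second follows the approach of Abboud and Backurs [1].

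**Theorem 5.6.**

1. *A deterministic streaming algorithm that estimates one BC score within $1/600$, with $p$ passes and $z$ bits of memory, has $pz=\Omega(n^2)$.*
2. *Suppose that, for some constants $a,c>0$, a deterministic algorithm estimates one BC score within any given $\varepsilon$ in time $O(|E|^{2-c}\varepsilon^{-a})$ on connected undirected unweighted graphs. Then, for every constant $b$, some language in $\mathsf E^{\mathsf{NP}}$ has no fan-in-two circuits of size $bm$ and depth $b\log m$, where $m$ is the input length.*

The proof is in App. A.1.

## 6 CONCLUSIONS

Across a separator of $d=\omega(\log(1/\varepsilon))$ vertices, approximating BC costs $d/\varepsilon$ bits in the worst case, up to factors $\varepsilon^{-o(1)}$ and $\operatorname{polylog}n$. No choice of estimator can improve the exponent, in this model or in the streaming and message-passing models.

Two questions remain. For disjointness estimation over large universes, we only know that the best saving over $d/\varepsilon$ is between $\omega(1)$ and $2^{O(\sqrt{\log(1/\varepsilon)})}$. We also do not know whether sequential algorithms need time $|E|\,\varepsilon^{-1+o(1)}$ on sparse graphs.

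## A ADDITIONAL MATERIALS

### A.1 Missing Proofs

We use the standard properties of mutual information [13].

**Lemma A.1.** *Let $X\in\{-1,1\}^K$ have relative entropy $H$ with respect to the uniform distribution. At most $70H$ eigenvalues of its covariance matrix are below $1/4$.*

*Proof.* Let $U,U'$ be independent and uniform in $\{-1,1\}^K$. Every function $g$ satisfies [7, Ch. 4]

$$\mathbb Eg(X)\le H+\ln\mathbb Ee^{g(U)}.\tag{4}$$

With $g(x)=\langle\mathbb EX,x\rangle$, this gives $\|\mathbb EX\|^2\le2H$. Let $P$ project onto the $r$ eigenvectors with eigenvalue below $1/4$. Then $\mathbb E\|PX\|^2\le r/4+2H$.

We have $r-\|PU\|^2=-\sum_{i\ne j}P_{ij}U_iU_j$. Decoupling [28, Sect. 6.1] bounds the expectation of a convex function of this sum by the same expectation for $-4U^\top PU'$. Replacing $U$ and $U'$ in turn by standard Gaussian vectors only increases exponential moments. Hence

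$$\mathbb Ee^{(r-\|PU\|^2)/32}\le(1-1/64)^{-r/2}\le e^{r/126}.$$

Now (4) gives $(3r/4-2H)/32\le H+r/126$, so $r\le70H$. □

*Proof of Lemma 4.2.* Condition on $\Theta$, and let $H_X,H_Y$ be the relative entropies of the conditional laws. Rescaling Lemma A.1 gives $\Sigma_X\succeq Q_X/16$ and $\Sigma_Y\succeq Q_Y/16$ for the conditional covariances. Here $Q_X,Q_Y$ are orthogonal projections of corank at most $70H_X$ and $70H_Y$.

By independence, the doubly centered part of $X^\top BY$ is uncorrelated with its linear parts. Therefore

$$\operatorname{Var}(X^\top BY\mid\Theta)\ge\operatorname{tr}(\Sigma_XB\Sigma_YB^\top)\ge\frac1{256}\|Q_XBQ_Y\|_F^2.$$

The matrix $Q_XBQ_Y$ agrees with $B$ on $\{u\in\operatorname{im}Q_Y:Bu\in\operatorname{im}Q_X\}$. This subspace has dimension at least $K-70(H_X+H_Y)$, so the squared norm is at least $\beta^2$ times that number. Average over $\Theta$, using $\mathbb E[H_X+H_Y]=I(X,Y;\Theta)$. □

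*Proof of Lemma 4.3.* Generate the rows independently. In row $e$, choose a uniform special position $J_e$, and give the parties independent uniform bits $\xi_e,\zeta_e$ there. For each other position, choose an owner uniformly. The owner gets a uniform bit, and the other party gets zero. The count to be estimated is $\langle\xi,\zeta\rangle$.

Let $W_e$ consist of $J_e$ and the owners in row $e$. Let $R_e$ be both parties' inputs in that row, and $\Pi$ the transcript. The vectors $\xi,\zeta$ are independent of $W$, and conditionally independent given $(W,\Pi)$. Lemma 4.2 and the chain rule give

$$\frac K{140}\le I(\xi,\zeta;\Pi\mid W)\le\sum_eI(\xi_e,\zeta_e;\Pi\mid W,R_{<e}),$$

where the second step uses the independence of the rows. Also, $\sum_eI(R_e;\Pi\mid W,R_{<e})$ is at most the cost.

Fix $e$, the earlier rows, and $W_{e'}$ for all $e'\neq e$. The parties can sample the later rows privately, which leaves a private-coin protocol on row $e$. Dropping the subscript, it suffices to prove

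$$I(\xi,\zeta;\Pi\mid W)\le O(1/L)\cdot I(R;\Pi\mid W).\tag{5}$$

*Step 1: the special position is hidden when one of its bits is zero.* Let $o$ be an assignment of owners to all $L$ positions, and $a(o)$ the number owned by Alice. Let $\iota(o)$ be the value of $I(R;\Pi)$ when the entire row is generated according to $o$.

Given $\zeta=0$, the special position behaves like one owned by Alice. The resulting assignment equals $o$ with probability $2^{-L}\cdot2a(o)/L$. Given $o$, the position $J$ is uniform among Alice's positions, and independent of $(R,\Pi)$. Her bits are independent, so their mutual informations with $\Pi$ sum to at most $\iota(o)$. With $o$ uniform, we get

$$I(\xi;\Pi\mid W,\zeta=0)\le\frac2L\,\mathbb E_o\,\iota(o).$$

The same bound holds with the parties exchanged. The laws of $o$ given $\zeta=0$ and given $\xi=0$ average to the uniform law. Since $\xi,\zeta$ are functions of $(R,W)$,

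$$\mathbb E_o\,\iota(o)=\tfrac12I(R;\Pi\mid W,\zeta=0)+\tfrac12I(R;\Pi\mid W,\xi=0)\le2I(R;\Pi\mid W).$$

*Step 2: three inputs control the fourth.* Fix $W$. Let $\Pi_{ab}$ be the law of the transcript when $(\xi,\zeta)=(a,b)$, and let $\mathsf h^2(P,Q)=\frac12\|\sqrt P-\sqrt Q\|^2$.

We use two facts from [4, Sect. 6]. First, the information that a sample gives about a uniform choice between $P$ and $Q$ is $\Omega(\mathsf h^2(P,Q))$. Second, private-coin protocols satisfy $\mathsf h(\Pi_{00},\Pi_{11})=\mathsf h(\Pi_{01},\Pi_{10})$. By the triangle inequality, all squared distances between the four laws are

$$O\big(I(\xi;\Pi\mid\zeta=0)+I(\zeta;\Pi\mid\xi=0)\big).$$

Let $\bar\Pi$ be their average. As $\Pi_{ab}\le4\bar\Pi$,

$$\mathrm{KL}(\Pi_{ab}\|\bar\Pi)\le\chi^2(\Pi_{ab}\|\bar\Pi)\le18\,\mathsf h^2(\Pi_{ab},\bar\Pi).$$

By convexity of $\mathsf h^2$, the information $I(\xi,\zeta;\Pi)$ is at most 18 times the largest of those squared distances. Averaging over $W$ and applying Step 1 proves (5). □

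**Lemma A.2.** *For every $\eta>0$, a protocol of cost $O_\eta(d)$ produces a labeling, known to both parties, with $O_\eta(1)$ labels. Its defect is at most $202\eta$ with probability at least $0.98$.*

*Proof.* We use the following consequence of the regularity lemma (see [16]). For every $\eta'>0$ there is a $Q$ such that every triangle-free graph on $z$ vertices can be mapped to a triangle-free graph on at most $Q$ vertices, with at most $\eta'z^2$ edges not mapped to edges.

Consider the tripartite graph on Alice's sets, Bob's sets, and $[d]$. Join each set to its elements, and join $x$ to $y$ when they are disjoint. This graph is triangle-free.

Duplicate vertices so that the parts have equal sizes and approximate $\mu$, $\nu$, and the uniform distribution arbitrarily well. Apply the cited result with $\eta'=\eta/10$, and give each original vertex the label of an independent random copy. The expected defect is at most $\eta$, so some labeling $\phi^*$ has defect at most $\eta$.

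The parties find a comparable labeling by exhaustive sampling, as in [18]. They exchange independent samples $\mathcal X,\mathcal X'$ from $\mu$ and $\mathcal Y$ from $\nu$, each of size $m$. For every triangle-free graph on $[Q]$ and every labeling of $\mathcal X$ and $\mathcal Y$, they construct a candidate in three steps. In each step, an object receives the label that minimizes its estimated contribution to the defect.

1. Label each element, using the guessed labels on $\mathcal X$ and $\mathcal Y$.
2. Label every possible $x$, using the new element labels and the guessed labels on $\mathcal Y$.
3. Label every possible $y$, using the new element labels and the new labels on $\mathcal X'$.

Consider the guess that agrees with $\phi^*$, and view the steps as successive modifications of $\phi^*$. For each object and label, the estimate has expected absolute error $O(1/\sqrt m)$. In the last step, this uses the independence of $\mathcal X'$ from the first two. Each step thus increases the expected defect by $O(Q/\sqrt m)$.

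For a large enough $m=O_\eta(1)$, this candidate has expected defect at most $2\eta$, and so defect at most $200\eta$ with probability $0.99$. There are $O_\eta(1)$ candidates. Another $O_\eta(1)$ exchanged samples estimate all their defects within $\eta$, with probability $0.99$. The parties keep the best one. □

*Proof of Thm. 4.6.* Pad the universe so that $d=\lceil c\lambda\rceil$. Choose a constant $\tau>0$ such that at most $\varepsilon^{-1/2}$ subsets of $[d]$ have size at most $\tau d$.

The OR of $d$ bits can be approximated pointwise within $\rho$ by a polynomial of degree $O(\sqrt{d\log(1/\rho)})$ [10]. Hence disjointness is approximated within $\rho=2^{-\Omega(\tau^2d)}=\varepsilon^{\Omega(1)}$ by a function

$$g(x,y)=\sum_{|I|\le\tau d}g_I\,\mathbb 1[I\subseteq x]\,\mathbb 1[I\subseteq y].$$

Möbius inversion gives $|g_I|\le2^{d+1}$. Alice sends each $\Pr(I\subseteq x)$ with $O(d+\lambda)$ bits, and Bob computes $\mu\nu g$ within $\varepsilon/2$. The remainder is bounded by $\rho$, so (1) estimates its mean within $\varepsilon/2$ from $O(\lceil\rho/\varepsilon\rceil)$ samples. The cost is $O(\lambda(\varepsilon^{-1/2}+\rho/\varepsilon))$. □

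*Proof of Thm. 5.6.* (1) Use the lists of Sect. 4.2 with $\ell=0$ and an even $h=\Theta(n)$, where $h\le n/30$. Then $K=h^2$ and $\mathsf{dj}=\langle X,Y\rangle/K$.

Take a binary code of length $K/2$, constant rate, and relative distance $1/4$. For codewords $u,v$, set $X=(u,\bar u)$ and $Y=(\bar v,v)$. Then $\mathsf{dj}=0$ if $u=v$, and $\mathsf{dj}\ge1/8$ otherwise. Since $32/600<1/16$, the algorithm decides equality of $\Omega(n^2)$-bit strings. Deterministically, this takes $\Omega(n^2)$ bits.

(2) Ben-Sasson and Viola [6, Thm. 1.4] prove the following for any circuit class that is efficiently closed under negation and under substitution of literals or constants. Consider an AND of polynomially many ORs of three circuits from the class, on $m+O(\log m)$ inputs. If acceptance probability $1$ can be distinguished from acceptance probability at most $m^{-10}$ in deterministic time $2^m/m^{\omega(1)}$, then $\mathsf E^{\mathsf{NP}}$ is not contained in the class. Our class, with all binary gates allowed, has the required closure.

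The negation of each OR has linear size and logarithmic depth. Valiant's depth reduction [26] writes it, in time $2^{o(m)}$, as an OR of $2^{o(m)}$ CNFs with $2^{o(m)}$ clauses each. In the first case, all these CNFs are unsatisfiable. In the second, one of them accepts a $2^{-o(m)}$ fraction of the inputs.

For each CNF, split the variables in half, and map each half-assignment to the set of clauses that it leaves unsatisfied. Add one private element per party, so that the sets are nonempty. The acceptance probability is exactly $\mathsf{dj}(\mu,\nu)$.

Lemma 5.1 gives a graph with $2^{m/2+o(m)}$ edges, and error $\varepsilon=2^{-o(m)}$ suffices. Assuming $c\le1$, as we may, the total time is $2^{(1-c/2+o(1))m}$. □
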